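# Testing Equality of Two Unknown Quantum States with Single-Copy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, how many copies of two unknown $d$-dimensional quantum states are needed to decide whether they are equal or have infidelity at least $\varepsilon$, when the copies are measured adaptively, one at a time. With equal sample sizes the answer is $\min\{d^{3/2}/\varepsilon^2,\ d^{9/4}/\varepsilon\}$. We also obtain the whole trade-off for unequal sample sizes, and the corresponding rate for independence testing.

## 1. Introduction

Two-sample testing asks whether two unknown sources of data are the same. In quantum learning theory the sources are density matrices $\rho$ and $\sigma$ on $\mathbb C^d$, and the learner must also choose how to measure them. Given $n$ copies of $\rho$ and $N\ge n$ copies of $\sigma$, the problem is to test
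$$\mathbf H_0:\ \rho=\sigma\qquad\text{against}\qquad \mathbf H_A:\ D(\rho,\sigma)\ge\varepsilon .$$
Here $D$ is the squared Bures distance, which is within a factor of two of the infidelity. The question arises when two devices are compared and neither has a trusted description. We consider learners without quantum memory. They measure one copy at a time, and may adapt each measurement to all earlier outcomes.

Most earlier results concern the trace distance, or assume that $\sigma$ is known. With collective measurements, Bădescu et al. (2019) test at trace distance $\alpha$ with $O(d/\alpha^2)$ copies, and in fidelity against a known $\sigma$ with $O(d/\varepsilon)$ copies. With single-copy measurements the trace-distance rate is $d^{3/2}/\alpha^2$ (Bubeck et al., 2020), and adaptivity does not improve it (Chen et al., 2022). This places our problem between $d^{3/2}/\varepsilon$ and $d^{3/2}/\varepsilon^2$. Adaptive tomography gives a further upper bound of $d^3/\varepsilon$, up to logarithms (Chen et al., 2023; Flammia and O'Donnell, 2024). The classical analogue, testing two distributions in Hellinger distance, was solved by Diakonikolas and Kane (2016) and Daskalakis et al. (2018). Unequal sample sizes were studied in total variation by Bhattacharya and Valiant (2015).

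Two recent preprints are closest to this paper. Seyfried et al. (2026) study the benefit of adaptivity for testing in fidelity, including independence and mutual information testing. Svetlichnyy (2026) determines the complexity of independence testing with collective measurements. We could consult only parts of these preprints, and we claim no priority for the fact that adaptivity helps or for the exponents in our equal-sample upper bounds.

Our main contribution is a matching lower bound against all adaptive single-copy protocols. We know of no earlier lower bound above order $d^{3/2}/\varepsilon$, and ours exceeds this by a factor of up to $d^{3/4}$. We also prove upper bounds without logarithmic factors for all $n\le N$, so the problem is settled up to constants.

Sections 2 and 3 set up the problem and construct the test from a regularized Fisher discriminant ratio. Section 4 states the results. Section 5 compares them with nonadaptive measurements, collective measurements and tomography. The proofs follow the conclusion.

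## 2. States, measurements and fidelity

We write $H[v]=v^*Hv$ for a Hermitian matrix $H$. The Schatten norms are $\|\cdot\|_p$, the operator norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Single-copy protocols

A *state* is a positive semidefinite matrix of trace one. A *measurement* is a finite family $(E_x)$ of positive semidefinite matrices with sum $I$. Applied to $\rho$, it returns $x$ with probability $\operatorname{tr}(E_x\rho)$.

At each step, a *protocol* chooses an unused copy of either state and a measurement, as a function of a random seed and of the earlier outcomes. The copy is then discarded. A protocol is *successful* if its final decision is wrong with probability at most $1/3$ for every pair in $\mathbf H_0$ or $\mathbf H_A$. A random step $s$ is *predictable* if, for every $j$, the first $j-1$ outcomes determine whether $s=j$.

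### 2.2 Bures distance and Fisher ratio

Let $D(\rho,\sigma)=2-2\|\sqrt\rho\sqrt\sigma\|_1$. By the theorem of Fuchs and Caves (1995),
$$D(\rho,\sigma)=\max_{(E_x)}\sum_x\Big(\sqrt{\operatorname{tr}E_x\rho}-\sqrt{\operatorname{tr}E_x\sigma}\Big)^2, \tag{1}$$
and the maximum is attained by measuring in an orthonormal basis.

Put $\delta=\rho-\sigma$. For $\Sigma\succ0$ with eigenvalues $\lambda_i$, define the maximum Fisher ratio over observables,
$$\mathcal F_\Sigma(\delta)=\max_{H=H^*\neq0}\frac{(\operatorname{tr}H\delta)^2}{\operatorname{tr}(H^2\Sigma)}=\sum_{i,j}\frac{2|\delta_{ij}|^2}{\lambda_i+\lambda_j}. \tag{2}$$
The entries are taken in an eigenbasis of $\Sigma$, and the second equality follows from the Cauchy–Schwarz inequality. This quadratic form is the Bures $\chi^2$ form (Braunstein and Caves, 1994; Bădescu et al., 2019).

## 3. A test based on the regularized Fisher ratio

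We normalize $\delta$ by a regularized estimate of $\sigma$. Normalization by a regularized empirical covariance, which turns a mean discrepancy into a $\chi^2$-type quantity, is the technique of Harchaoui et al. (2008) for kernel two-sample tests. Learning one source coarsely before testing is also the scheme of Diakonikolas and Kane (2016). Here the estimate must determine the measurement as well as the weights.

### 3.1 Reference operators

Let $0<t\le1$ and $K\ge1$. A *$(t,K)$-reference* for $\sigma$ is an orthonormal basis $(e_i)$ and an operator $\Sigma=\sum_i\lambda_ie_ie_i^*$, with $0<\lambda_1\le\dots\le\lambda_d$, such that:

- **(A1)** $\Sigma\preceq K(\sigma+t\Gamma)$ for some state $\Gamma$;
- **(A2)** $\sum_i(\sigma[e_i]/\lambda_i)^2\le Kd$.

Condition (A1) preserves the signal, and (A2) controls the variance.

**Proposition 1.** *There is a universal constant $C_1\ge1$ such that, for every $t\in(0,1]$, some protocol outputs a $(t,40)$-reference for $\sigma$ with probability at least $19/20$. It uses at most $C_1d^3/t$ copies of $\sigma$, and none if $t=1$.*

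### 3.2 Computation of the test statistic

Given a reference, put $w_i=\lambda_i+t/d$. Draw independent complex Gaussians $\xi_{ij}$ with $\mathbb E|\xi_{ij}|^2=1$, and set
$$g_i=d^{-1/2}\sum_{j<i}\xi_{ij}e_j .$$
Thus $e_i$ is mixed only with directions of no larger weight.

Let $\Xi$ be the matrix with columns $g_i$. If $\|\Xi\|>60$, accept $\mathbf H_0$. Otherwise, with $c_0=1/7203$, consider the $3d$ matrices
$$c_0\,e_ie_i^*,\qquad c_0(e_i+g_i)(e_i+g_i)^*,\qquad c_0(e_i-g_i)(e_i-g_i)^*. \tag{3}$$
Their sum is $c_0(3I+2\Xi\Xi^*)\preceq I$, so one extra outcome completes them to a measurement.

For each of the three outcomes $x$ with index $i$, put $w_x=w_i$ and let $\varphi(x)\in\mathbb R^{3d}$ be $w_x^{-1/2}$ times the $x$-th coordinate vector. Put $\varphi=0$ on the extra outcome. Apply this same measurement to $m$ copies of each state, with outcomes $x_1,\dots,x_m$ for $\rho$ and $y_1,\dots,y_m$ for $\sigma$. Compute
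$$\widehat U=\frac1{m(m-1)}\sum_{j\ne l}\big\langle\varphi(x_j)-\varphi(y_j),\ \varphi(x_l)-\varphi(y_l)\big\rangle, \tag{4}$$
and reject $\mathbf H_0$ if $m\widehat U>20\sqrt{Kd}$.

**Proposition 2.** *Assume (A1–A2) and $0<\varepsilon\le t$. There is a constant $C_K$, depending only on $K$, such that this test errs with probability at most $1/5$ whenever $m\ge C_K\,d^{3/2}t/\varepsilon^2$.*

## 4. Main results

Throughout this section $0<\varepsilon\le1/400$.

### 4.1 Copy complexity of two-sample testing

**Theorem 3.** *Let $d\ge2$ and $1\le n\le N$, and put*
$$n_\star=\frac{d^{3/2}}{\varepsilon^2}\,\max\Big\{\varepsilon,\ \min\Big(1,\frac{d^3}{N}\Big)\Big\}.$$
*If $n\ge Cn_\star$, a successful protocol exists. If $n\le cn_\star$, none exists.*

Setting $N=n$ and solving for $n$ gives the following.

**Corollary 4.** *With equal sample sizes, the copy complexity is*
$$\Theta\Big(\min\Big\{\frac{d^{3/2}}{\varepsilon^2},\ \frac{d^{9/4}}{\varepsilon}\Big\}\Big).$$

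The two regimes meet at $\varepsilon\asymp d^{-3/4}$, where $n\asymp d^3$.

### 4.2 Copy complexity of independence testing

Let $\tau$ be an unknown state on $\mathbb C^{d_A}\otimes\mathbb C^{d_B}$ with marginals $\tau_A,\tau_B$. Independence testing is the special case $\rho=\tau$, $\sigma=\tau_A\otimes\tau_B$, with $n$ copies of each. A copy of the second state is formed from subsystem $A$ of one copy of $\tau$ and subsystem $B$ of another.

**Theorem 5.** *For $d_A\ge d_B\ge2$, the copy complexity of independence testing is*
$$\Theta\Big(\min\Big\{\frac{(d_Ad_B)^{3/2}}{\varepsilon^2},\ \frac{d_A^{9/4}d_B^{3/4}}{\varepsilon}\Big\}\Big).$$

The lower bound also applies to protocols that measure only $\tau$ and cannot regroup subsystems. We do not prove the upper bound for that narrower class. Since relative entropy dominates $D$, the lower bound also holds for testing zero mutual information against mutual information at least $\varepsilon$.

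### 4.3 Lower bounds against adaptive protocols

As in classical constructions (Chan et al., 2014; Diakonikolas and Kane, 2016), we hide a small difference behind a large component $\omega$ shared by both states. A learner that could measure inside the kernel of $\omega$ would remove this background. The central step is to show that adaptivity cannot bring the measurements too close to that kernel.

Let $G$ be an $a\times r$ matrix of independent standard complex Gaussians, and let
$$\omega=GG^*/\|G\|_2^2. \tag{5}$$

**Proposition 6.** *Let $a\ge r\ge4$. Suppose that a deterministic protocol measures $T$ copies of $\omega$, using measurements whose elements are positive definite. If $(E_x)$ is the measurement used at a predictable step, then*
$$\mathbb E\sum_x\frac{(\operatorname{tr}E_x)^3}{(\operatorname{tr}E_x\omega)^2}\le a\Big(8a+\frac{24\,T}{r^2}\Big)^2 .$$

Now let $a\ge16$, $b\ge1$, $d=ab$, $r=\lfloor a/4\rfloor$ and $0<\eta\le1/2$. On $\mathbb C^a\otimes\mathbb C^b$ define
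$$\rho_\kappa=(1-\eta)\,\omega\otimes\frac Ib+\frac\eta d\,(I+\kappa X),\qquad\kappa\in\{-1,0,1\},\qquad\sigma=\rho_0. \tag{6}$$
Under the null, $X=0$. Under the alternative, $X=UX_0U^*$, where $U$ is a Haar unitary independent of $G$. The fixed matrix $X_0$ has eigenvalues $1/2$ and $-1/2$, each with multiplicity $\lfloor d/2\rfloor$, and one zero eigenvalue if $d$ is odd. This is the perturbation used by Bubeck et al. (2020) around the maximally mixed state.

**Proposition 7.** *Suppose that a protocol measures at most $n$ copies of $\rho_1$ or $\rho_{-1}$ in total, and at most $N$ copies of $\sigma$. If its average error probabilities under the null and the alternative sum to at most $2/3$, then*
$$n\ge c\,\frac{d^{3/2}}{\eta^2}\max\Big\{\eta,\ \min\Big(1,\frac{a^3}{n+N}\Big)\Big\}.$$

## 5. Discussion

### 5.1 Comparison with nonadaptive measurements

A protocol is *nonadaptive* if its choices of copies and measurements depend only on its seed.

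**Corollary 8.** *For $d\ge16$, $\varepsilon\le1/400$ and any $N\ge n$, nonadaptive protocols require, and can succeed with, $n=\Theta(d^{3/2}/\varepsilon^2)$.*

With equal sample sizes, adaptivity therefore saves a factor of order $\max\{1,(\varepsilon d^{3/4})^{-1}\}$. Our test needs only $O(\log(d/\varepsilon))$ rounds of adaptivity, and applies one and the same measurement to every copy of $\rho$ that it uses.

### 5.2 Comparison with collective measurements

For independence testing with collective measurements, Svetlichnyy (2026) obtains the rate $\min\{d_Ad_B/\varepsilon^2,\ d_A^{3/2}d_B^{1/2}/\varepsilon\}$. That result uses the squared Hellinger distance, which is equivalent to $D$ up to constants. By Theorem 5, single-copy measurements cost an extra factor $(d_Ad_B)^{1/2}$ at constant $\varepsilon$. The factor becomes $d_A^{3/4}d_B^{1/4}$ as $\varepsilon\to0$.

### 5.3 Links with tomography

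In Theorem 3, the quantity $\min(1,d^3/N)$ is, up to logarithms, the infidelity with which $\sigma$ can be learned from $N$ copies. The rate $d^{3/2}/\varepsilon$ for a known $\sigma$ is multiplied by the ratio of this error to $\varepsilon$ whenever that ratio exceeds one. So for small $\varepsilon$, copies of $\sigma$ replace its description at no loss only when $N$ is at least of order $d^3/\varepsilon$.

## 6. Conclusion

We have characterized single-copy two-sample testing in fidelity for all dimensions and sample sizes, at constant error probability. The cost of not knowing the reference state is set by how accurately its kernel can be located. We have not treated rank constraints or joint measurements on a bounded number of copies.

## 7. Proof of the preliminary results

### 7.1 Proof of Proposition 1

For $t=1$, take $\Sigma=I/d$ and a Haar random basis. Condition (A1) holds with $\Gamma=I/d$. Since
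$$\mathbb E\,\sigma[e_i]^2=\frac{1+\operatorname{tr}\sigma^2}{d(d+1)}\le\frac2{d^2},$$
Markov's inequality gives (A2) with $K=40$ and probability at least $19/20$.

For $t<1$ we use recursive preconditioning, as in Kamath et al. (2019) and, for tomography, Chen et al. (2023). Each stage uses the estimator analyzed by Guţă et al. (2020).

Let $J$ be the least integer with $2^{-J}\le t/d$. We construct operators $\Sigma_j$ such that
$$\sigma+2^{-j}I\preceq\Sigma_j\preceq2(\sigma+2^{-j}I),\qquad 0\le j\le J. \tag{7}$$
Then $\Sigma_J$ satisfies (A1) with $\Gamma=I/d$, and it satisfies (A2) because $\sigma\preceq\Sigma_J$.

Start from $\Sigma_0=2I$. Assume (7) at $j-1$, and put
$$\gamma=2^{-j},\qquad W=(2\gamma)^{1/2}\Sigma_{j-1}^{-1/2},\qquad \pi=W\sigma W.$$
Then $W^2\preceq I$ and $\pi\preceq2\gamma I$. For each copy, draw a fresh Haar basis $(u_l)$ and use the measurement with elements $Wu_lu_l^*W$ and $I-W^2$. Record $Y=(d+1)uu^*-I$ if the outcome is a basis vector $u$, and $Y=0$ otherwise.

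The observed vector has sub-probability density $d\,\pi[u]\le2\gamma d$ with respect to the uniform law on the sphere. The identity
$$\int\pi[u]\,uu^*\,du=\frac{\pi+(\operatorname{tr}\pi)I}{d(d+1)}$$
gives $\mathbb EY=\pi$. For a unit vector $x$ we have $\int|x^*u|^{2k}du=k!/(d(d+1)\cdots(d+k-1))$. Hence, for $k\ge2$,
$$\mathbb E|Y[x]|^k\le2\gamma d\,\big(\tfrac32k!+1\big)\le4\gamma d\,k!.$$
Let $\widehat\pi$ be the average of $m_j$ records. Bernstein's inequality in its moment form (Boucheron et al., 2013, Corollary 2.11) yields
$$\mathbb P\big(|(\widehat\pi-\pi)[x]|>\gamma/8\big)\le2\exp\big(-m_j\gamma/(1040\,d)\big).$$
Take a union bound over a $1/4$-net of the sphere with at most $9^{2d}$ points. With $m_j=\lceil Cd(d+J-j)2^j\rceil$, we get $\|\widehat\pi-\pi\|\le\gamma/4$ except with probability $2^{j-J}/40$.

On this event, $\widehat\sigma=W^{-1}\widehat\pi W^{-1}$ satisfies $\pm(\widehat\sigma-\sigma)\preceq\Sigma_{j-1}/8$. Set $\Sigma_j=\widehat\sigma+\gamma I+\Sigma_{j-1}/8$. Then
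$$\sigma+\gamma I\preceq\Sigma_j\preceq\sigma+\gamma I+\Sigma_{j-1}/4\preceq2(\sigma+\gamma I),$$
which is (7). If $\Sigma_j\succeq\gamma I$ fails, replace $\Sigma_j$ by $2I$, so that the protocol is always defined.

The failure probabilities sum to at most $1/20$, and $\sum_jm_j\le Cd^22^J\le C_1d^3/t$. ∎

### 7.2 Proof of Proposition 2

We first bound the loss of signal caused by regularization.

**Lemma 9.** *Assume (A1), $\varepsilon\le t$ and $D(\rho,\sigma)\ge\varepsilon$. Then $\mathcal F_{\Sigma+tI/d}(\delta)\ge\varepsilon^2/(16Kt)$.*

*Proof.* Put $\Gamma'=t\Gamma+tI/d$, so that $\Sigma+tI/d\preceq K(\sigma+\Gamma')$ and $\operatorname{tr}\Gamma'=2t$. Let the basis $(f_i)$ attain (1). Write $p_i=\rho[f_i]$, $q_i=\sigma[f_i]$, $\gamma_i=\Gamma'[f_i]$ and
$$h=\sum_i\frac{(p_i-q_i)^2}{q_i+\gamma_i}.$$
Choosing $H=\sum_i\frac{p_i-q_i}{q_i+\gamma_i}f_if_i^*$ in (2) gives $\mathcal F_{\Sigma+tI/d}(\delta)\ge h/K$. By the Cauchy–Schwarz inequality,
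$$\varepsilon\le\sum_{q_i\ge\gamma_i}\frac{(p_i-q_i)^2}{q_i}+\sum_{q_i<\gamma_i}|p_i-q_i|\le2h+2\sqrt{th}.$$
Thus $h\ge\min\{\varepsilon/4,\ \varepsilon^2/(16t)\}=\varepsilon^2/(16t)$. ∎

Let $p_x,q_x$ be the traces of the matrices (3) against $\rho,\sigma$, and put $\chi=\sum_x(p_x-q_x)^2/w_x$. We exhibit three events, each of probability at least $19/20$ over the Gaussians.

*Step 1: the measurement exists.* By Jensen's inequality, filling the zero entries of $\Xi$ with independent Gaussians of variance $1/d$ can only increase $\mathbb E\|\Xi\|$. A real $d\times d$ standard Gaussian matrix has expected norm at most $2\sqrt d$. Hence $\mathbb E\|\Xi\|\le2\sqrt2<3$, and $\|\Xi\|\le60$ with probability at least $19/20$.

*Step 2: the variance is small.* By the ordering of the weights and (A2),
$$\mathbb E\,\sigma[g_i]=\frac1d\sum_{j<i}\sigma[e_j]\le\frac{w_i}d\sum_j\frac{\sigma[e_j]}{w_j}\le\sqrt K\,w_i.$$
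A nonnegative Hermitian form in complex Gaussians has second moment at most twice its squared mean. Also $\sigma[e_i\pm g_i]\le2\sigma[e_i]+2\sigma[g_i]$. Therefore
$$\mathbb E\sum_x\frac{q_x^2}{w_x^2}\le c_0^2\sum_i\frac{17\sigma[e_i]^2+16\,\mathbb E\,\sigma[g_i]^2}{w_i^2}\le49c_0^2Kd.$$
So $\sum_x(q_x/w_x)^2\le Kd$ with probability at least $19/20$.

*Step 3: a fraction $1/d$ of the Fisher ratio is observed.* Since $\delta[e_i+g_i]-\delta[e_i-g_i]=4\operatorname{Re}(e_i^*\delta g_i)$, we have
$$\chi\ge c_0^2\Big(\sum_i\frac{\delta_{ii}^2}{w_i}+Z\Big),\qquad Z=8\sum_i\frac{(\operatorname{Re}\,e_i^*\delta g_i)^2}{w_i}.$$
Moreover,
$$\mathbb EZ=\frac4d\sum_{j<i}\frac{|\delta_{ij}|^2}{w_i}\ge\frac1d\sum_{i\ne j}\frac{2|\delta_{ij}|^2}{w_i+w_j}.$$
The variable $Z$ is a nonnegative quadratic form in real Gaussians. If $\mathbb EZ>0$, diagonalizing it gives $\mathbb E\exp(-uZ/\mathbb EZ)\le(1+2u)^{-1/2}$ for $u>0$. Taking $u=1/(2\theta)$ yields $\mathbb P(Z<\theta\,\mathbb EZ)\le\sqrt{e\theta}$, which also holds if $\mathbb EZ=0$. With $\theta=1/1100$, Lemma 9 shows that under $\mathbf H_A$, with probability at least $19/20$,
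$$\chi\ge\frac{c_0^2}{1100\,d}\,\mathcal F_{\Sigma+tI/d}(\delta)\ge\frac{c\,\varepsilon^2}{Ktd}.$$

On these three events, apply Lemma 12 of the appendix with $B=\sqrt{Kd}$. For $C_K$ large enough we have $w_x\ge t/d\ge1/m$, because $t\ge\varepsilon$, and under $\mathbf H_A$ we have $m\chi\ge CB$. The total error probability is at most $4/20$. ∎

## 8. Proof of the upper bounds in Theorems 3 and 5

For Theorem 3, take $t=\min\{1,\max(\varepsilon,2C_1d^3/N)\}$. Proposition 1 uses at most $N/2$ copies of $\sigma$. Since $d^{3/2}t/\varepsilon^2\le2C_1n_\star$, Proposition 2 applies with $m=\lfloor n/2\rfloor$ when $n\ge Cn_\star$. The error probability is at most $1/20+1/5<1/3$.

For Theorem 5, put $d=d_Ad_B$ and $t=\min\{1,\max(\varepsilon,4C_1d_A^3/n)\}$. Apply Proposition 1 to each marginal, using at most $n/2$ copies of $\sigma$ in total. If both applications succeed, then
$$\Sigma_A\otimes\Sigma_B\preceq40^2(\tau_A+t\Gamma_A)\otimes(\tau_B+t\Gamma_B)=40^2(\sigma+\Gamma'),$$
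where $\Gamma'\succeq0$ has trace $2t+t^2\le3t$. The sum in (A2) factorizes in the product basis. So $\Sigma_A\otimes\Sigma_B$ is a $(t,4800)$-reference for $\sigma$.

By Proposition 2, the error probability is at most $2/20+1/5<1/3$ as soon as $n\ge Cd^{3/2}t/\varepsilon^2$. This holds if $n\ge Cd^{3/2}/\varepsilon^2$. It also holds if $n\ge Cd^{3/4}d_A^{3/2}/\varepsilon$, since $d_A^2\ge d$. These are the two terms of the theorem. ∎

## 9. Proof of Proposition 6

Bayesian lower bounds for state estimation often control the posterior spread through Fisher information (Gill and Massar, 2000). We need an inverse moment instead. We obtain it from a bound on the Laplacian of the log-posterior, which in turn involves the same inverse moment at earlier steps.

Write each measurement element as $E_x=\mu_xQ_x$, with $\mu_x=\operatorname{tr}E_x$ and $Q_x\succ0$ a state. Then $\sum_x\mu_x=a$. Define
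$$\Lambda_*^2=\max_s\ \frac1a\,\mathbb E\sum_x\mu_x(\operatorname{tr}Q_x\omega)^{-2},$$
where $s$ ranges over predictable steps and the sum is over the measurement used at step $s$. This number is finite, because the protocol is a finite tree and every $Q_x$ is positive definite. We must show that $\Lambda_*\le8a+24T/r^2$. Fix a step $s$ attaining the maximum.

*Step 1: a matrix martingale.* Let $Q_j$ be the normalized element observed at step $j$, and put
$$M=\sum_{j<s}\Big(\frac{Q_j}{\operatorname{tr}Q_j\omega}-I\Big).$$
Given $\omega$ and the past, outcome $x$ has probability $\mu_x\operatorname{tr}Q_x\omega$. Each summand therefore has conditional mean $\sum_x\mu_xQ_x-I=0$. Use orthogonality of the increments, the bound $\operatorname{tr}Q_x^2\le1$, and the Cauchy–Schwarz inequality. This gives
$$\mathbb E\operatorname{tr}M^2\le\sum_{j=1}^T\mathbb E\sum_{x\text{ at step }j}\frac{\mu_x}{\operatorname{tr}Q_x\omega}\le Ta\Lambda_*. \tag{8}$$

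*Step 2: the Laplacian of the log-posterior.* Condition on the outcomes before step $s$, and put $R=\|G\|_2^2$. The posterior density of $G$ is
$$p(G)\ \propto\ e^{-R}\prod_{j<s}\frac{\operatorname{tr}(G^*Q_jG)}{R}.$$
Fix a unit vector $u\in\mathbb C^a$ and write $G=uz^*+G_\perp$, where $z=G^*u\in\mathbb C^r\simeq\mathbb R^{2r}$. Let $\nabla$ and $\Delta$ be the real gradient and Laplacian in $z$, with $G_\perp\ne0$ fixed.

For $Q\succ0$, the function $q(G)=\operatorname{tr}(G^*QG)$ satisfies
$$q(G+uh^*)=q(G)+2\operatorname{Re}(h^*G^*Qu)+|h|^2Q[u].$$
Thus $\Delta q=4rQ[u]$ and $|\nabla q|^2=4|G^*Qu|^2\le4q\,Q[u]$. It follows that
$$4(r-1)\frac{Q[u]}q\le\Delta\log q\le4r\frac{Q[u]}q.$$
Apply the lower bound to each numerator of $p$, and the upper bound with $Q=I$ to each denominator. We obtain
$$-\Delta\log p\le4r+\frac4R\sum_{j<s}\Big(r-(r-1)\frac{Q_j[u]}{\operatorname{tr}Q_j\omega}\Big).$$
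The last sum equals $(s-1)-(r-1)M[u]$. Hence
$$-\Delta\log p\le J_u,\qquad J_u=4r+\frac4R\big(T+r\,|M[u]|\big).$$

On each slice with $G_\perp\ne0$, the function $\log p+|z|^2$ is smooth and bounded, and so are its first two derivatives. Lemma 13 applies with $k=2r$, and $k-4\ge r$. Integrating over $G_\perp$ and using $|z|^2=R\,\omega[u]$, we get
$$\mathbb E\big[R^{-2}\omega[u]^{-2}\mid\text{past}\big]\le r^{-4}\,\mathbb E\big[J_u^2\mid\text{past}\big]. \tag{9}$$

*Step 3: closing the inequality.* Diagonalize every element of the measurement at step $s$. This produces unit vectors $u$ and weights $\nu_u$, determined by the past, with $\sum_u\nu_uuu^*=I$. Write
$$\|f\|_*^2=\frac1a\,\mathbb E\sum_u\nu_uf(u)^2,$$
which is an $L^2$ norm under a probability measure. By convexity, $\Lambda_*\le\|\omega[u]^{-1}\|_*$. Since $M[u]^2\le M^2[u]$, inequality (8) gives $\|M[u]\|_*^2\le T\Lambda_*$.

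The radius $R$ is independent of the pair formed by $\omega$ and the outcomes. Put $\alpha=(\mathbb ER^{-2})^{1/2}$, which is finite and at least $1/\mathbb ER=1/(ar)$. Averaging (9) and using Minkowski's inequality gives
$$\alpha\Lambda_*\le r^{-2}\Big(4r+4\alpha\big(T+r\sqrt{T\Lambda_*}\big)\Big).$$
Therefore
$$\Lambda_*\le4a+\frac{4T}{r^2}+\frac{4\sqrt{T\Lambda_*}}r\le4a+\frac{12\,T}{r^2}+\frac{\Lambda_*}2,$$
which proves the proposition. ∎

## 10. Proof of the lower bounds

### 10.1 Proof of Proposition 7

We may fix the seed, since the errors are averages. We may also pad the protocol so that it measures exactly $n$ copies with $\kappa\ne0$ and $T=n+N$ copies in all. Refining a measurement loses no information. So we assume that every measurement has the form $(\mu_vvv^*)$, with unit vectors $v$, weights $\mu_v>0$ and $\sum_v\mu_v=d$.

Let $s_1<\dots<s_n$ be the steps with $\kappa\neq0$. They are predictable. Let $\kappa_i$, $\mathcal M_i$ and $v_i$ be the sign, the measurement and the outcome at step $s_i$. All expectations below are under the alternative. From (6),
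$$\frac{\eta}{2d}I\preceq\rho_\kappa\preceq\frac32\sigma. \tag{10}$$

**Lemma 10.** *Put $\Lambda=d\,\min\{2/\eta,\ 24+1800\,T/a^3\}$. For every $i\le n$,*
$$\mathbb E\sum_{v\in\mathcal M_i}\mu_v\,\rho_{\kappa_i}[v]^{-2}\le d\Lambda^2 .$$

*Proof.* The bound with $2/\eta$ follows from (10). For the other bound, condition on $X$. Measuring $\rho_\kappa$ with $(\mu_vvv^*)$ has the same outcome law as measuring $\omega$ with
$$E_v=\mu_v\Big(\frac{1-\eta}b\operatorname{tr}_{\mathbb C^b}(vv^*)+\frac\eta d\big(1+\kappa X[v]\big)I_a\Big).$$
These matrices are positive definite and sum to $I_a$. They satisfy $\operatorname{tr}E_v\omega=\mu_v\rho_\kappa[v]$ and $\operatorname{tr}E_v\ge\mu_v/(2b)$. By Proposition 6 and $r\ge a/5$, the expectation in the lemma is at most
$$8b^3a\Big(8a+\frac{600\,T}{a^2}\Big)^2\le d^3\Big(24+\frac{1800\,T}{a^3}\Big)^2.\qquad∎$$

We next express the posterior mean of $X$ through a martingale. Chen et al. (2022) control a related matrix by a Gaussian moment recursion. Here, integration by parts on the unitary group gives an exact formula. Let $\mathcal H_i$ be generated by $\omega$ and the outcomes before step $s_i$, and put
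$$\bar X_i=\mathbb E[X\mid\mathcal H_i],\qquad Y_i=\kappa_i\Big(\frac{v_iv_i^*}{\rho_{\kappa_i}[v_i]}-I\Big),\qquad S_i=\sum_{j\le i}Y_j.$$

**Lemma 11.** *With $[\cdot,\cdot]$ denoting the commutator,*
$$\bar X_i=\frac\eta{2d^2}\,\mathbb E\big(\,[X,[X,S_{i-1}]]\ \big|\ \mathcal H_i\big).$$
*Consequently, $\mathbb E\operatorname{tr}\bar X_i^4\le\big(\eta/(2d^2)\big)^4\,\mathbb E\operatorname{tr}S_{i-1}^4$.*

*Proof.* Given $\mathcal H_i$, the density of $X$ with respect to its prior is proportional to $L(X)=\prod_{j<i}\rho_{\kappa_j}[v_j]$.

Let $(H_k)$ be an orthonormal basis of the Hermitian matrices. It satisfies $\sum_kH_kZH_k=(\operatorname{tr}Z)I$ for every matrix $Z$. Let $\partial_k$ denote the derivative at $\theta=0$ along $X\mapsto e^{\mathrm i\theta H_k}Xe^{-\mathrm i\theta H_k}$. Since $\operatorname{tr}X=0$,
$$\partial_kX=\mathrm i[H_k,X],\qquad\sum_k\partial_k^2X=-2dX.$$
Since $\partial_kX$ is traceless,
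$$\partial_kL=\frac\eta d\,L\operatorname{tr}(S_{i-1}\,\partial_kX)=\frac\eta d\,L\operatorname{tr}\big(H_k\;\mathrm i[X,S_{i-1}]\big).$$
Summing over the basis gives $\sum_k(\partial_kL)(\partial_kX)=\frac\eta dL\,[X,[X,S_{i-1}]]$. The prior is invariant under conjugation, so
$$0=\mathbb E_{\rm prior}\sum_k\partial_k(L\,\partial_kX)=\frac\eta d\,\mathbb E_{\rm prior}\big(L\,[X,[X,S_{i-1}]]\big)-2d\,\mathbb E_{\rm prior}(LX).$$
Dividing by $\mathbb E_{\rm prior}L$ proves the identity. The inequality follows from Jensen's inequality and $\|[X,[X,S]]\|_4\le4\|X\|^2\|S\|_4=\|S\|_4$. ∎

*Step 1: the fourth moment of $S_i$.* Condition on $X$ and $\mathcal H_i$. Then $Y_i$ has mean zero, and the conditional mean of $Y_i^2$ is at most
$$V_i=\sum_{v\in\mathcal M_i}\frac{\mu_v\,vv^*}{\rho_{\kappa_i}[v]}.$$
Use $xy\le(x^2+y^2)/2$ and $\sum_{v'}\mu_{v'}|v^*v'|^2=1$ to get
$$\operatorname{tr}V_i^2=\sum_{v,v'}\frac{\mu_v\mu_{v'}|v^*v'|^2}{\rho_{\kappa_i}[v]\,\rho_{\kappa_i}[v']}\le\sum_v\mu_v\,\rho_{\kappa_i}[v]^{-2}.$$
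So $\mathbb E\operatorname{tr}V_i^2\le d\Lambda^2$ by Lemma 10. Centering increases a fourth moment by a factor of at most $16$. Hence, by (10) and Lemma 10,
$$\mathbb E\operatorname{tr}Y_i^4\le16\,\mathbb E\sum_v\mu_v\,\rho_{\kappa_i}[v]^{-3}\le\frac{32\,d^2\Lambda^2}\eta.$$
Lemma 14 now gives, for every $i\le n$,
$$\mathbb E\operatorname{tr}S_i^4\le64\,d\Lambda^2\,n\,(n+3d/\eta). \tag{11}$$

*Step 2: the divergence.* Let $P_0$ and $P_1$ be the joint laws of $\omega$ and all the outcomes, under the null and the alternative. Given $\omega$ and the past, a measurement of $\sigma$ has the same law under both.

At step $s_i$, the conditional probability of $v$ is $\mu_v\sigma[v]$ under $P_0$. Under $P_1$ it is $\mu_v(\sigma[v]+\kappa_i\eta\bar X_i[v]/d)$. The chain rule and $\mathrm{KL}\le\chi^2$ give
$$\mathrm{KL}(P_1\|P_0)\le\frac{\eta^2}{d^2}\sum_{i=1}^n\mathbb E\sum_{v\in\mathcal M_i}\mu_v\frac{\bar X_i[v]^2}{\sigma[v]}.$$
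By Jensen's inequality, $\sum_v\mu_v\bar X_i[v]^4\le\operatorname{tr}\bar X_i^4$. Apply (10), the Cauchy–Schwarz inequality and Lemma 10, and then Lemma 11 and (11). We obtain
$$\mathrm{KL}(P_1\|P_0)\le\frac{3\eta^2}{2d^2}\sum_{i=1}^n\big(\mathbb E\operatorname{tr}\bar X_i^4\big)^{1/2}\sqrt d\,\Lambda\le\frac{3\eta^4\Lambda^2}{d^5}\,n^{3/2}\Big(n+\frac{3d}\eta\Big)^{1/2}.$$

*Step 3: conclusion.* Put $n_0=d^{5/2}/(\eta^2\Lambda)$. Since $\Lambda\le2d/\eta$ and $d\ge16$, we have $n_0\ge2d/\eta$. If $n\le n_0/10$, the divergence is at most $3\cdot10^{-3/2}\sqrt{1.6}<2/9$. Pinsker's inequality then gives $\mathrm{TV}(P_0,P_1)<1/3$, so the two errors sum to more than $2/3$.

Hence $n>n_0/10$, and substituting the value of $\Lambda$ proves the proposition. ∎

### 10.2 Proof of the lower bounds in Theorems 3 and 5

*Separation.* Under the alternative in (6), the kernel of $\omega\otimes I$ has dimension at least $3d/4$. It meets the eigenspace of $X$ for the eigenvalue $1/2$ in a subspace of dimension $k\ge d/4-1/2\ge d/5$. The projection onto this subspace has probability $\eta k/d$ under $\sigma$ and $3\eta k/(2d)$ under $\rho_1$. By (1), for every realization,
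$$D(\rho_1,\sigma)\ge\big(\sqrt{3/2}-1\big)^2\,\frac\eta5\ge\frac\eta{100}. \tag{12}$$

*Theorem 3.* For $d\ge16$, take $a=d$, $b=1$, $\eta=100\varepsilon$ and $\rho=\rho_1$. By (12), a successful protocol satisfies the hypothesis of Proposition 7. Since $n+N\le2N$, we get $n\ge cn_\star$.

For $d<16$, let $\Pi_0,\Pi_1$ be orthogonal rank-one projections, and take $\sigma=\Pi_0$. Compare $\rho=\Pi_0$ with $\rho=(1-\varepsilon)\Pi_0+\varepsilon\Pi_1$. The second pair has $D\ge\varepsilon$, and the two laws of the outcomes are within $n\varepsilon$ in total variation. Success therefore requires $N\ge n\ge1/(3\varepsilon)$. In that case $n_\star\le3d^{9/2}/\varepsilon\le Cn$.

*Theorem 5.* For $d_A\ge32$, take $a=\lfloor d_A/2\rfloor$, $b=\lfloor d_B/2\rfloor$ and $\eta=200\varepsilon$. Embed $\mathbb C^2\otimes\mathbb C^a$ in system $A$ and $\mathbb C^b\otimes\mathbb C^2$ in system $B$. With $\Pi_{1},\Pi_{-1}$ the coordinate projections of $\mathbb C^2$, put
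$$\tau=\frac14\sum_{x,y\in\{-1,1\}}\Pi_x\otimes\rho_{xy}\otimes\Pi_y .$$
The perturbation cancels in each marginal, and $\sigma$ is a product state. Hence $\tau_A\otimes\tau_B=\frac I2\otimes\sigma\otimes\frac I2$.

Under the null this equals $\tau$. Under the alternative, the block structure and (12) give
$$D(\tau,\tau_A\otimes\tau_B)=\tfrac12D(\rho_1,\sigma)+\tfrac12D(\rho_{-1},\sigma)\ge\varepsilon.$$
A measurement of $\tau$ is simulated by drawing $x,y$ uniformly and measuring one copy of $\rho_{xy}$ with the corresponding diagonal blocks. A measurement of $\tau_A\otimes\tau_B$ is simulated from $\sigma$ in the same way. Proposition 7 therefore gives
$$n\ge c\,\frac{(d_Ad_B)^{3/2}}{\varepsilon^2}\min\Big(1,\frac{d_A^3}n\Big).$$
Solving for $n$ yields the stated bound.

For $d_A<32$, it suffices to prove $n\ge c/\varepsilon$. With $\Pi_0,\Pi_1$ orthogonal rank-one projections, compare $\tau=\Pi_0\otimes\Pi_0$ with $\tau=(1-\varepsilon)\Pi_0\otimes\Pi_0+\varepsilon\,\Pi_1\otimes\Pi_1$. For the second state, (1) gives $D(\tau,\tau_A\otimes\tau_B)\ge2\varepsilon(1-\varepsilon)\ge\varepsilon$. The two laws of the outcomes are within $3n\varepsilon$ in total variation, so $n\ge1/(9\varepsilon)$. ∎

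### 10.3 Proof of Corollary 8

With $t=1$, the test of Section 3 is nonadaptive and uses $O(d^{3/2}/\varepsilon^2)$ copies.

Conversely, fix the seed of a nonadaptive protocol. In the proof of Lemma 10, Proposition 6 can then be applied to each measurement alone, with $T=1$. So Lemma 10 holds with $\Lambda=d\min\{2/\eta,25\}$. The rest of Section 10.1 is unchanged, and with $b=1$ and $\eta=100\varepsilon$ it gives $n\ge cd^{3/2}/\varepsilon^2$. ∎

## Appendix A. Technical lemmas

The first lemma is a weighted form of the usual $\ell_2$ two-sample test (Chan et al., 2014).

**Lemma 12.** *Let $p,q$ be the probabilities of the outcomes other than the extra one in (4), and put $\chi=\sum_x(p_x-q_x)^2/w_x$. Assume $m\ge2$, $w_x\ge1/m$ and $\sum_x(q_x/w_x)^2\le B^2$ with $B\ge1$. The event $m\widehat U>20B$ has probability at most $1/20$ if $p=q$, and at least $19/20$ if $m\chi\ge CB$.*

*Proof.* Let $\zeta$ and $V$ be the mean and covariance of $\varphi(x_1)-\varphi(y_1)$. Then $\mathbb E\widehat U=|\zeta|^2=\chi$ and
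$$\operatorname{Var}\widehat U=\frac4m\,\zeta^\top V\zeta+\frac2{m(m-1)}\operatorname{tr}V^2.$$
We have $0\preceq V\preceq\operatorname{diag}((p_x+q_x)/w_x)$. Writing $p+q=2q+(p-q)$ and using $w_x\ge1/m$ gives $\|V\|_2\le\beta$, where $\beta=2B+\sqrt{m\chi}$. Thus
$$\operatorname{Var}(m\widehat U)\le4\beta\,m\chi+4\beta^2.$$
If $p=q$, this is at most $16B^2$. If $m\chi\ge CB$, then $\beta/(m\chi)\le2/C+C^{-1/2}$. Chebyshev's inequality gives both claims. ∎

The next lemma is a variant of the Hardy–Rellich inequalities.

**Lemma 13.** *Let $k>4$ and $p(z)=\exp(-|z|^2+h(z))$ on $\mathbb R^k$, where $h$ is smooth and bounded, with bounded first and second derivatives. If $-\Delta\log p\le J$ pointwise, then*
$$(k-4)^4\int|z|^{-4}p\le\int J^2p.$$

*Proof.* Put $I_1=\int|z|^{-4}p$ and $I_2=\int|z|^{-2}|\nabla\log p|^2p$. Both are finite. In the integrations by parts below, the boundary terms vanish at infinity by Gaussian decay, and at the origin because $k>4$.

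Since $\operatorname{div}(z|z|^{-4})=(k-4)|z|^{-4}$,
$$(k-4)I_1=-\int|z|^{-4}\,z\cdot\nabla p\le\sqrt{I_1I_2}.$$
Since $\Delta|z|^{-2}=-2(k-4)|z|^{-4}\le0$,
$$0\ge\int|z|^{-2}\Delta p=I_2+\int|z|^{-2}p\,\Delta\log p.$$
Hence $(k-4)^2I_1\le I_2\le\int|z|^{-2}Jp\le\big(I_1\int J^2p\big)^{1/2}$. ∎

The last lemma is an elementary case of the noncommutative Burkholder–Rosenthal inequality (Junge and Xu, 2003).

**Lemma 14.** *Let $Y_1,\dots,Y_n$ be bounded Hermitian martingale differences with partial sums $S_i$. Assume that the conditional mean of $Y_i^2$ is at most a predictable matrix $V_i$, that $\mathbb E\operatorname{tr}V_i^2\le\alpha$, and that $\mathbb E\operatorname{tr}Y_i^4\le\beta$. Then $\mathbb E\operatorname{tr}S_i^4\le64n^2\alpha+6n\beta$ for all $i\le n$.*

*Proof.* For Hermitian $S,Y$ we have $\operatorname{tr}(SYSY)\le\operatorname{tr}S^2Y^2$ and $2|\operatorname{tr}SY^3|\le\operatorname{tr}S^2Y^2+\operatorname{tr}Y^4$. Expanding the fourth power gives
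$$\operatorname{tr}(S+Y)^4\le\operatorname{tr}S^4+4\operatorname{tr}S^3Y+8\operatorname{tr}S^2Y^2+3\operatorname{tr}Y^4.$$
Apply this with $S=S_{i-1}$ and $Y=Y_i$. The linear term has mean zero. With $x=\max_i\mathbb E\operatorname{tr}S_i^4$, the Cauchy–Schwarz inequality gives
$$\mathbb E\operatorname{tr}S_{i-1}^2Y_i^2\le\mathbb E\operatorname{tr}S_{i-1}^2V_i\le\sqrt{\alpha x}.$$
Summing over $i$ yields $x\le8n\sqrt{\alpha x}+3n\beta\le x/2+32n^2\alpha+3n\beta$. ∎
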